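\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tN}{\tilde N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{Exact realizability conditions and the limits of convexity by design for the Boltzmann moment system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state space of a moment system is the set of moments that come from a nonnegative kinetic density. We determine when this realizable set has an exact finite convex description, for the two standard three-dimensional hierarchies: polynomials of degree at most $N$ on the unit sphere, and Levermore's admissible polynomial spaces on $\R^3$. A description may combine linear matrix inequalities, neurons with arbitrary convex scalar activations, and auxiliary variables. It exists if and only if the system has at most $21$ moments, which on the sphere means $N\le3$. For the $21$-moment system we derive an explicit necessary and sufficient realizability condition. Above the threshold, descriptions of any fixed size stay a positive Hausdorff distance from the normalized realizable set, whatever their weights and activations. The same threshold governs neural entropy closures on the sphere with the Maxwell--Boltzmann ansatz. For $N\le3$, adding a small log-determinant term to any twice continuously differentiable convex network gives a hyperbolic, entropy dissipating closure whose upwind scheme preserves the full realizable set under a state-independent CFL condition. For $N\ge4$, no entropy surrogate built from the above ingredients preserves that set.
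\end{abstract}

\section{Introduction}
Kinetic equations model radiation, neutrons and rarefied gases by a density that depends on time, position and velocity. Moment methods replace this density by finitely many velocity averages. Such averages are physically meaningful only if they are \emph{realizable}, that is, if some nonnegative density produces them. The minimal entropy closure~\cite{Levermore}, called $M_N$ on the sphere, gives a hyperbolic and entropy dissipating system, but each evaluation requires the solution of an optimization problem.

Convex approximations of the entropy retain hyperbolicity and entropy dissipation~\cite{AFH,Porteous}. Schotth\"ofer, Xiao, Frank and Hauck~\cite{SXFH} therefore approximate it by an input convex neural network~\cite{Amos}, which is convex by design. They observe their largest errors near the boundary of the realizable set, and they leave the treatment of this region to further work. They also record that a characterization of the boundary in three dimensions is open beyond second order. The authors of~\cite{SLFH} avoid the boundary by regularization. Recent hyperbolic learned closures include~\cite{Huang,Kim}, and convex architectures with conic units are proposed in~\cite{SOC}.

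In one velocity dimension, realizability is equivalent to positivity of Hankel matrices~\cite{Curto}. On the sphere, conditions for $N\le2$ are given in~\cite{Kershaw,Monreal}. Hildebrand~\cite{Hildebrand} found a semidefinite description of the cubics that are nonnegative on the sphere, which settles $N=3$ by duality. In gas dynamics, the condition for $14$ moments is known~\cite{MT}. In the other direction, Scheiderer~\cite{Scheiderer} proved that nonnegative ternary sextics and quaternary quartics have no semidefinite description. This rules out such descriptions for $N\ge6$ and for $35$ moments. These results leave out $N=4,5$ and the systems with $21$, $26$ and $30$ moments. They also do not apply to models that contain softplus, logarithms or exponentials, since those are not semialgebraic.

The goal of this work is to decide at which orders a model that is convex by design can have the correct boundary. We prove three results.
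\begin{itemize}
\item For full polynomial bases on the sphere and for admissible spaces on $\R^3$, the realizable set can be described by finitely many matrix inequalities and convex scalar neurons if and only if there are at most $21$ moments. Beyond that, each model size has a positive error floor (Theorem~\ref{thm:main}).
\item Realizability of Levermore's $21$ moments is equivalent to positivity of the density and the temperature tensor, together with one explicit scalar inequality (Theorem~\ref{thm:21}). The reason is that every nonnegative polynomial on $\R^3$ with leading form $|v|^4$ is a sum of squares.
\item On the sphere, with the Maxwell--Boltzmann ansatz, there is a convex-by-design entropy surrogate whose upwind scheme preserves the full realizable set if and only if $N\le3$ (Theorems~\ref{thm:no} and~\ref{thm:yes}).
\end{itemize}

Several tools come from earlier work. The passage from convex descriptions to factorizations follows~\cite{GPT}, and its polyhedral version was applied to input convex networks in~\cite{HL}. Our treatment of the matrix inequalities is an analytic version of Scheiderer's local argument; see also~\cite{FawziSep}. Limitations of products of low-dimensional cones were found in~\cite{FawziSOC,Saunderson}. The new step here removes such cones in the presence of a matrix inequality of arbitrary size. The sum of squares theorem builds on Blekherman's analysis~\cite{Blekherman} of quaternary quartics. Quartics with leading form $|v|^4$ also occur in third-order optimization methods, where Zhu and Cartis~\cite{ZC} gave sufficient conditions for them to be sums of squares.

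Section~\ref{sec:kin} introduces the moment systems. Section~\ref{sec:design} defines convexity by design and states the classification, which is proved in Section~\ref{sec:boundary}. Section~\ref{sec:closure} derives the consequences for neural entropy closures.

\section{Kinetic Theory}\label{sec:kin}
\subsection{Kinetic equations}
We consider
\begin{equation}
\partial_tf+v\cdot\nabla_xf=Q(f),\qquad v\in V,
\end{equation}
with $V=\Sph$ or $V=\R^3$. The bracket $\inner{\cdot}$ is the mean over $\Sph$ or the integral over $\R^3$. The collision operator enters only in Section~\ref{sec:closure}. There $V=\Sph$ and
\[
Q(f)(v)=\inner{\mathcal B(\cdot,v)\,[f(\cdot)-f(v)]}
\]
with a symmetric kernel $0\le\mathcal B\le\bar{\mathcal B}<\infty$. In particular $\inner{Q(f)}=0$ and $\inner{\ln f\,Q(f)}\le0$.

\subsection{Moment methods for kinetic equations}
Let $\M$ be a space of polynomials on $V$ with dimension $\tN$ and basis $m=(1,m^r)$. On the sphere, $\M$ consists of all polynomials of degree at most $N\ge1$, so $\tN=(N+1)^2$. In the stereographic coordinate $z\in\C$, its elements are exactly the functions
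\begin{equation}\label{eq:stereo}
(1+|z|^2)^{-N}F(z,\bar z),
\end{equation}
where $F$ is real-valued and has degree at most $N$ in each of $z$ and $\bar z$. We say that $F$ has bidegree at most $(N,N)$.

On $\R^3$, following~\cite{Levermore}, we call $\M$ \emph{admissible} if it is invariant under translations and orthogonal maps, its maximal degree is an even number $2k\ge2$, and it contains $|v|^{2k}$. Write $\Pi_j$ for the polynomials of degree at most $j$ and $\mathcal H_j$ for the harmonic forms of degree $j$. Examples, indexed by dimension, are
\begin{align*}
\M_5&=\Pi_1+\R|v|^2,&\M_{10}&=\Pi_2,&\M_{14}&=\Pi_2+|v|^2\mathcal H_1+\R|v|^4,\\
\M_{21}&=\Pi_3+\R|v|^4,&\M_{26}&=\M_{21}+|v|^2\mathcal H_2,&\M_{30}&=\M_{21}+\mathcal H_4.
\end{align*}

\begin{lemma}\label{lem:list}
An admissible space is one of $\M_5,\M_{10},\M_{14},\M_{21}$, or it contains $\M_{26}$ or $\M_{30}$.
\end{lemma}
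\begin{proof}
The space is closed under differentiation. By rotation invariance it is spanned by subspaces $g(|v|^2)\mathcal H_j$. The Laplacian lowers the degree of $g$ by exactly one, so the space is spanned by subspaces $|v|^{2i}\mathcal H_j$. Maximal degree two gives $\M_5$ or $\M_{10}$. The derivatives of $|v|^4$ span $\M_{14}$. In maximal degree four one can add $\mathcal H_3$, $|v|^2\mathcal H_2$ or $\mathcal H_4$, and each of the last two forces $\mathcal H_3$ by differentiation. In higher degree the space contains $|v|^6$, and the span of the derivatives of $|v|^6$ contains $\M_{26}$.
\end{proof}

For $u\in\R^{\tN}$ and $p=\alpha\cdot m\in\M$, we write $u[p]=\alpha\cdot u$. Let $\cP$ be the cone of elements of $\M$ that are nonnegative on $V$. The realizable set $\cR$ consists of the vectors $\inner{mf}$, where $f\ge0$ is nonzero and $|m|f$ is integrable. We use the standard description
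\begin{equation}\label{eq:dual}
\cR=\{u:\ u[p]>0\ \text{for all }p\in\cP\setminus\{0\}\}.
\end{equation}
Indeed, $\overline{\cR}$ is the closed convex cone generated by the vectors $m(v)$, and its dual is $\cP$. The right-hand side of Eq.~\eqref{eq:dual} is therefore the interior of $\overline\cR$, which lies in the convex set $\cR$. The reverse inclusion holds because a nonzero polynomial vanishes only on a null set.

\section{Entropy closures that are convex by design}\label{sec:design}
\subsection{Normalization}
As in~\cite{SXFH}, we write $u=u_0(1,u^r)$ and $\cR^r=\{u^r:(1,u^r)\in\cR\}$. This set is open and convex, and it is bounded when $V=\Sph$. On the sphere, the minimal entropy is
\[
h(u)=\min\{\inner{f\ln f-f}:\inner{mf}=u\}=u_0\,h(1,u^r)+u_0\ln u_0,
\]
and the minimizer is $\exp(\nabla h(u)\cdot m)$. A neural entropy closure replaces $h(1,\cdot)$ by a convex surrogate.

\subsection{Convexity by design}
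\begin{definition}
A \emph{unit} is either the cone of real positive semidefinite $k\times k$ matrices, which has size $k$, or an arbitrary closed convex cone in $\R^3$, which has size $1$. A nonempty set $C$ has a \emph{design of size $s$} if
\[
C=\{w:\ \mathcal A(w,y)\in K\text{ for some }y\},
\]
where $\mathcal A$ is an affine map and $K$ is a product of units of total size at most $s$. A function $g$ is \emph{convex by design} if $g(w)=\inf\{t:(w,t)\in C\}$ for a set $C$ with a design.
\end{definition}

The domain $\dom g=\{g<\infty\}$ of such a function is a projection of $C$, so it has a design too.

For any closed convex scalar function $\varphi$, the inequality $\varphi(a)\le t$ is a slice of a cone in $\R^3$. In an input convex network, monotonicity allows each neuron equation to be replaced by such an inequality. Hence these networks are convex by design for all depths and all convex nondecreasing activations. The class also allows partial minimization, so it contains the entropy problem discretized by any fixed quadrature. It contains norms, and also $\tr\varphi(X)$ for Hermitian matrices $X$, because sums of largest eigenvalues have semidefinite descriptions~\cite{BTN}. In particular it contains $-\ln\det X$.

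\begin{theorem}\label{thm:main}
Let $\M$ be the polynomials of degree at most $N$ on $\Sph$, or an admissible space on $\R^3$.
\begin{enumerate}
\item[(a)] If $\tN\le21$, then $\cR^r$ has a design that uses only a matrix unit.
\item[(b)] If $\tN>21$, then for each $s$ there is $\varepsilon>0$, depending only on $s$ and the basis $m$, such that every set with a design of size $s$ has Hausdorff distance at least $\varepsilon$ from $\cR^r$.
\end{enumerate}
\end{theorem}

\section{The boundary of the realizable set}\label{sec:boundary}
\subsection{Moments up to order three on the sphere}
Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. For $N=1,2,3$ respectively, set
\begin{equation}\label{eq:Psi}
\Psi(v)=I+\sigma\cdot v,\qquad
\Psi(v)=\begin{pmatrix}1\\v\end{pmatrix}\begin{pmatrix}1\\v\end{pmatrix}^{T},\qquad
\Psi(v)=vv^T\otimes(I+\sigma\cdot v).
\end{equation}
These matrices have sizes $k=2,4,6$. On $\Sph$ they are positive semidefinite of rank one and trace two, and $\inner\Psi\succ0$. We define $M(u)=u[\Psi]$ entrywise. The following statement is known~\cite{Kershaw,Hildebrand}, for $N=3$ in dual form. We include a short proof.

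\begin{lemma}\label{lem:three}
For $V=\Sph$ and $N\le3$, we have $\cR=\{u:M(u)\succ0\}$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:dual} gives $\cR\subset\{M\succ0\}$. Both sets are open and convex, so it suffices to show that $M(u)$ is singular for $u\in\partial\cR$. Such a $u$ is a nonnegative combination of vectors $m(v_j)$, where the $v_j$ are zeros of some $p\in\cP\setminus\{0\}$. If $p$ has fewer than $k$ zeros, then $M(u)$ has rank less than $k$.

By Eq.~\eqref{eq:stereo}, $p$ defines a curve of bidegree $(N,N)$ in $\mathbb P^1\times\mathbb P^1$. A nonreal irreducible factor of bidegree $(a,b)$ occurs together with its conjugate, of bidegree $(b,a)$. Its real zeros lie among their at most $a^2+b^2$ intersection points. A real irreducible factor of bidegree $(d,d)$ has at most $(d-1)^2$ singular points, by the genus formula. Suppose that no real factor has a nonsingular real zero. Then a real factor or conjugate pair of bidegree $(1,1)$, $(2,2)$ or $(3,3)$ contributes at most $1$, $2$ or $5$ zeros. In total $p$ has fewer than $k$ zeros.

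Otherwise some real factor changes sign along a curve, so it occurs to an even power. It is then an affine function $\ell$ of $v$. For $N=2$, $p$ is a multiple of $\ell^2$, and the coefficients of $\ell$ form a null vector of $M(u)$. For $N=3$, $p=\ell^2\ell'$ with a nonnegative affine function $\ell'$, which has at most one zero. Write $I+\sigma\cdot v=2\chi\chi^*$. Since $\chi=(\sigma\cdot v)\chi$, each function $\ell(v)\zeta^*\chi(v)$ with $\zeta\in\C^2$ has the form $\xi^*(v\otimes\chi)$ with $\xi\in\C^6$. Choose $\zeta\ne0$ such that $\zeta^*\chi$ vanishes wherever $\ell'$ does. Then $\xi\neq0$ and $M(u)\xi=0$.
\end{proof}

\subsection{The 21-moment system}
Realizability requires $u_0>0$. After scaling and a Galilean shift, we may assume $u[1]=1$ and $u[v]=0$. Write
\[
\Theta_{ij}=u[v_iv_j],\qquad T_{ijk}=u[v_iv_jv_k],\qquad q_i=u[v_i|v|^2].
\]
If $\Theta\succ0$, define, with summation over repeated indices and the Levi-Civita symbol $\epsilon$,
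\[
\Gamma_{ij,kl}=\Theta_{ij}\Theta_{kl}+T_{ija}(\Theta^{-1})_{ab}T_{klb},\qquad
E_{ab}=\epsilon_{aik}\,\epsilon_{bjl}\,\Gamma_{ij,kl}.
\]
Let $e_1,e_2,e_3$ be the eigenvalues of the symmetric matrix $E$.

\begin{theorem}\label{thm:21}
Every nonnegative polynomial in $\M_{21}$ is a sum of squares of polynomials. A moment vector for $\M_{21}$ with $u[1]=1$ and $u[v]=0$ is realizable if and only if $\Theta\succ0$ and
\begin{equation}\label{eq:21}
u[|v|^4]>(\tr\Theta)^2+q^T\Theta^{-1}q+\max_{\vartheta_1+\vartheta_2+\vartheta_3=0}\ \sum_{a=1}^3e_a(\cos\vartheta_a-1).
\end{equation}
\end{theorem}
\begin{proof}
We first classify the ways of writing $|v|^4$ as a sum of squares. We then use this to prove the first claim, and finally compute Eq.~\eqref{eq:21}.

\textbf{1.} A quadratic form in $v$ is a linear function of $X=vv^T$. A representation $|v|^4=\sum_jg_j^2$ thus gives a positive semidefinite quadratic form $G(X)=\sum_jg_j(X)^2$ on symmetric matrices, and conversely. The quadratic forms that vanish on all $vv^T$ are spanned by the $2\times2$ minors. Hence
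\begin{equation}\label{eq:gram}
G(X)=(\tr X)^2-A_{ab}\,\epsilon_{aik}\epsilon_{bjl}X_{ij}X_{kl}
\end{equation}
for a symmetric matrix $A$. After a rotation, $A=\diag(1-c_1,1-c_2,1-c_3)$. With $d=(X_{11},X_{22},X_{33})^T$, we get
\[
G(X)=d^TYd+2(1-c_1)X_{23}^2+2(1-c_2)X_{13}^2+2(1-c_3)X_{12}^2,\qquad
Y=\begin{pmatrix}1&c_3&c_2\\c_3&1&c_1\\c_2&c_1&1\end{pmatrix}.
\]
Thus $G\succeq0$ if and only if $Y\succeq0$, and $\operatorname{rank}G=\operatorname{rank}Y+\#\{a:c_a<1\}$.

Suppose $\operatorname{rank}G\le4$. If all $c_a<1$, then $Y$ has rank one. This means $c_a=\pm1$ and $c_1c_2c_3=1$, a contradiction. So we may assume $c_3=1$, and then $c_1=c_2$. We draw two conclusions. First, these forms $G$ make up a set of dimension at most three, parametrized by an axis and $c_1$. Second, $G$ vanishes on the real and imaginary parts of $\zeta\zeta^T$ for $\zeta=(1,\mathrm i,0)$. Therefore \emph{all $g_j$ vanish at $\zeta$}.

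\textbf{2.} Let $\Sigma\subset\Pi_4$ be the closed cone of sums of squares, and consider the $20$-dimensional affine space $\mathcal S=|v|^4+\Pi_3$. The polynomial $p_0=|v|^4+|v|^2+1$ has a positive definite Gram matrix, obtained with $c_a=0$. So it is interior to $\Sigma$.

Suppose that a nonnegative $p\in\mathcal S$ is not in $\Sigma$. The open segment from $p_0$ to $p$ meets the relative boundary of $\Sigma\cap\mathcal S$ at a polynomial whose homogenization is positive definite. All nearby boundary points have this property, and they form a set of dimension $19$. By Step 1, the sums of three squares in $\mathcal S$ form a semialgebraic set of dimension at most $3+3+12=18$. Here we count the choice of $G$, an orthogonal $3\times3$ matrix that fixes the leading forms, and three affine parts. We can therefore choose $p_1\in\mathcal S\cap\partial\Sigma$ with positive definite homogenization that is not a sum of three squares.

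We now argue as in~\cite{Blekherman}, identifying $\Pi_2$ and $\Pi_4$ with forms in four variables. There is a functional $L$ spanning an extreme ray of the dual cone $\Sigma^*$ with $L(p_1)=0$. Let $W\subset\Pi_2$ be the kernel of the positive semidefinite form $(g,g')\mapsto L(gg')$. Then $p_1$ is a sum of squares of elements of $W$, so $W$ has no common real projective zero.

If a functional $L'$ annihilates $W\cdot\Pi_2$, then $L\pm tL'\in\Sigma^*$ for small $t$. Hence $L'$ is a multiple of $L$. At a nonreal common zero of $W$, the real and imaginary parts of evaluation would be two independent such functionals. So $W$ has no common complex projective zero.

Four generic elements of $W$ therefore form a regular sequence. The quotient by the ideal they generate is Gorenstein with Hilbert function $(1,4,6,4,1)$; see~\cite{EGH}. In particular, multiplication is a nondegenerate pairing on its degree two part. The functional $L$ is nonzero on the one-dimensional degree four part, so $W$ is spanned by these four elements.

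Consequently $p_1$ is the sum of four squares, and these four polynomials span $W$ because three squares do not suffice. Their leading forms represent $|v|^4$ with rank at most four. By Step 1 they have a common complex zero $\zeta$. This is a common zero of $W$ at infinity, a contradiction.

A nonnegative element of $\M_{21}$ without quartic term is a quadratic, and hence a sum of squares. The first claim follows.

\textbf{3.} We apply Eq.~\eqref{eq:dual}. Nonnegative quadratics give the condition $\Theta\succ0$. All other elements of $\cP$ are positive multiples of $p=\sum_j(g_j+\ell_j)^2$, with $\sum_jg_j^2=|v|^4$ and affine $\ell_j$. Minimizing over the $\ell_j$ gives
\[
\min u[p]=u[|v|^4]-\sum_j\left(u[g_j]^2+u[g_jv]^T\Theta^{-1}u[g_jv]\right).
\]
The sum is obtained from Eq.~\eqref{eq:gram} by replacing $X_{ij}X_{kl}$ with $\Gamma_{ij,kl}$. It equals
\[
(\tr\Theta)^2+q^T\Theta^{-1}q-\tr(AE).
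\]
It remains to maximize $-\tr(AE)$. In every orthonormal basis, the diagonal of $E$ is a convex combination of permutations of $(e_1,e_2,e_3)$. The compact set $\{c:Y\succeq0\}$ is invariant under permutations. The maximum therefore equals that of $\sum_ae_a(c_a-1)$ over this set. It is attained where $Y$ is singular, that is, where $Y$ is the Gram matrix of three coplanar unit vectors. These points are $c_a=\cos\vartheta_a$ with $\vartheta_1+\vartheta_2+\vartheta_3=0$.
\end{proof}

The first two terms in Eq.~\eqref{eq:21} form the $14$-moment bound, and the last is the exact cost of the seven additional moments. For example, take $\Theta=I$, let $T_{ijk}=t\ge1$ when $i,j,k$ are distinct, and let all other $T_{ijk}$ vanish. The $14$-moment bound is $9$, whereas Eq.~\eqref{eq:21} gives $9t^2$. The latter value is attained by placing total mass $t^{-2}$ equally on the four points $t(\pm1,\pm1,\pm1)$ with positive coordinate product, and the remaining mass at the origin.

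\subsection{Nonnegative polynomials above the threshold}
\begin{lemma}\label{lem:examples}
Each of the following classes contains a nonnegative polynomial that has at least two real zeros and is not a sum of squares of real polynomials:
\begin{enumerate}
\item[(a)] the polynomials on $\R^2=\C$ of bidegree at most $(4,4)$;
\item[(b)] the space $\M_{26}$;
\item[(c)] the space $\M_{30}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} The polynomial
\begin{align*}
\phi(r)&=(r-2)^2(r-3)^2(r+4)^2(7r^2+14r+12)\\
&=7r^8-205r^6+130r^5+1776r^4-1720r^3-3600r^2+6912
\end{align*}
is nonnegative on $\R$. Define
\[
F(z)=7|z|^8-205|z|^6+1776|z|^4-3600|z|^2+6912+(130|z|^2-1720)\operatorname{Re}z^3,
\]
which has bidegree $(4,4)$. We have
\[
F(re^{\mathrm i\vartheta})=\tfrac12(1+\cos3\vartheta)\phi(r)+\tfrac12(1-\cos3\vartheta)\phi(-r)\ge0.
\]
So $F$ has exactly nine zeros, namely $2$, $3$ and $-4$ times the cube roots of unity. Set $P(z)=|z|^8F(2+1/z)$. This nonnegative polynomial has bidegree at most $(4,4)$. Its total degree is at most six, since $F$ vanishes to second order at $2$. As $P(0)=7$, it has exactly eight zeros.

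No four of these zeros lie on a line, and no seven lie on a conic. Otherwise B\'ezout's theorem would force $P$ to vanish on a real curve, because each zero is at least double. The cubics through eight such points form a two-dimensional space~\cite[\S2.6]{Reid}. If $P$ were a sum of squares, it would thus be a sum of two, so $P=|g|^2$ for a complex polynomial $g(z,\bar z)$. The degrees of $g$ in $z$ and $\bar z$ add up to at most four. Undoing the substitution, and conjugating if necessary, gives $F=|\tilde g|^2$ with $\tilde g$ of bidegree at most $(4,0)$, $(3,1)$ or $(2,2)$.

Split $\tilde g$ into three parts by sorting its monomials $z^a\bar z^b$ according to $a-b$ modulo $3$. By the symmetry of the zeros, each part vanishes at $r_1=2$, $r_2=3$ and $r_3=-4$. Within a part, the total degrees $a+b$ are distinct and lie in one of the sets
\[
\{0,2,4\},\qquad\{1,2,3\},\qquad\{0,2,3\},\qquad\{1,2,4\}.
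\]
The determinants of the corresponding powers of $r_1,r_2,r_3$ equal the Vandermonde determinant times, respectively,
\[
\prod_{i<j}(r_i+r_j)=10,\qquad r_1r_2r_3=-24,\qquad\sum_{i<j}r_ir_j=-14,\qquad r_1r_2r_3\sum_ir_i=-24.
\]
Hence $\tilde g=0$, a contradiction.

\textbf{(b)} We use a construction of Choi--Lam type~\cite{ChoiLam}. For $(x,y,z)\in\R^3$, let
\[
P=(2x^2+y^2+z^2)(x^2+y^2)+2y^2+6z^2-16xyz.
\]
The weighted arithmetic-geometric mean inequality gives
\[
P\ge8x^2|y|^{3/2}|z|^{1/2}+8|y|^{1/2}|z|^{3/2}-16xyz\ge0.
\]
The polynomial vanishes at the origin and at the four points $(\pm1,\pm1,\pm1)$ with $xyz=1$. Suppose $P=\sum_jg_j^2$, and let $a_j,b_j,c_j$ be the coefficients of $x^2,y^2,z^2$ in the quadratic $g_j$. Averaging $g_j$ over the four points and using $g_j(0)=0$ gives $a_j+b_j+c_j=0$. The absence of $z^4$ gives $c_j=0$. The coefficients of $x^4$ and $y^4$ in $P$ would then agree, but they are $2$ and $1$. Replacing $x$ by $x/\sqrt2$ puts $P$ into $\M_{26}$.

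\textbf{(c)} Add $t(x^2-z^2)^2$ to the polynomial displayed in (b). For small $t>0$, the result is still not a sum of squares. It keeps the five listed zeros, and its leading form $P_4$ is positive definite. The spherical mean of $P_4(Zv)$ is thus coercive in $Z\in SL_3(\R)$. After a linear change of variables, its minimum is attained at $Z=I$. For every traceless symmetric $A$, stationarity and integration by parts give
\[
0=\int\nabla P_4\cdot Av\;e^{-|v|^2/2}\,dv=\int P_4\,(v^TAv)\,e^{-|v|^2/2}\,dv.
\]
So $P_4$ has no component in $|v|^2\mathcal H_2$, and the polynomial lies in $\M_{30}$.
\end{proof}

\subsection{An obstruction to convexity by design}
Let $\cD_s$ be the class of functions, on an arbitrary product of two sets, of the form
\begin{equation}\label{eq:dec}
S(g,x)=\tr(A_gB_x)+\sum_{i=1}^{s+1}a_i(g)\cdot b_i(x).
\end{equation}
Here $A_g,B_x$ are positive semidefinite $s\times s$ matrices, $a_i(g),b_i(x)\in\R^3$, and every term is nonnegative. No regularity is assumed. Part (a) of the next lemma follows~\cite{GPT}, and part (b) is a rescaling of the kind used in~\cite{BDP}.

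\begin{lemma}\label{lem:fact}
\begin{enumerate}
\item[(a)] Let $C$ have a design of size $s$. Then $(\ell,w)\mapsto\ell(w)$ is in $\cD_s$, where $w\in C$ and $\ell$ ranges over the affine functions that are nonnegative on $C$.
\item[(b)] If $\tr(A_gB_x)\le c$ for all $g,x$, then this function has a positive semidefinite factorization of the same size with $\tr A_g\le s$ and $\tr B_x\le c$.
\item[(c)] The class $\cD_s$ is closed under uniformly bounded pointwise limits.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} Let $K'$ be the smallest face of $K$ that contains all feasible values $\mathcal A(w,y)$. Restrict $(w,y)$ so that $\mathcal A(w,y)$ lies in the span of $K'$. Some feasible value is in the relative interior of $K'$. Conic duality therefore gives
\[
\ell(w)=a(\ell)\cdot\mathcal A(w,y)+a_0(\ell),
\]
with $a(\ell)$ in the dual of $K'$ and $a_0(\ell)\ge0$. The face $K'$ is a product of positive semidefinite cones and cones of dimension at most three. Choose one feasible $y$ for each $w$, and merge the matrix blocks. This gives Eq.~\eqref{eq:dec}, with $a_0$ as one additional term.

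\textbf{(b)} Compress all matrices to the sum of the ranges of the $B_x$. A finite sum of the $B_x$ is now positive definite, so the $A_g$ are bounded. Compress next to the sum of the ranges of the $A_g$. Let $\bar A\succ0$ maximize the determinant on the closed convex hull of the $A_g$. Optimality gives $\tr(\bar A^{-1}A_g)\le s$, and the hypothesis gives $\tr(\bar AB_x)\le c$. Use the factors $\bar A^{-1/2}A_g\bar A^{-1/2}$ and $\bar A^{1/2}B_x\bar A^{1/2}$, padded with zeros.

\textbf{(c)} Each term in Eq.~\eqref{eq:dec} is uniformly bounded, and by (b) the matrix factors may be taken bounded. By Tychonoff's theorem, these terms and factors converge pointwise along a subnet. Nonnegativity passes to the limit. So does the condition of rank at most three, which is the vanishing of all $4\times4$ minors.
\end{proof}

\begin{theorem}\label{thm:obstruction}
Let $P$ be a nonnegative polynomial of degree at most $2n$ on $\R^d$, $d\ge2$, with distinct zeros $y_1,y_2$. Assume that $P$ is not a sum of squares. Let $D$ be an open ball, and let $\mathcal G$ be the set of maps $g(y)=x_0+\delta Oy$ with $0<\delta\le1$, $O\in SO(d)$ and $g(y_1),g(y_2)\in D$. Then the function
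\[
(g,x)\mapsto p_g(x)=\delta^{2n}P(g^{-1}x)\qquad\text{on }\mathcal G\times D
\]
does not belong to $\cD_s$ for any $s$.
\end{theorem}
\begin{proof}
The polynomials $p_g$ have uniformly bounded coefficients. Suppose that $p_g(x)$ has the form~\eqref{eq:dec}. We remove the three-dimensional terms, make the matrix factor smooth, and then let $\delta$ tend to zero.

\textbf{1.} We may assume that the $b_i$ are Borel functions. To see this, fix all $A_g$ and $a_i(g)$. For each $x$, consider the tuples $(B,b_1,\dots,b_{s+1})$ with $B\succeq0$ that give $p_g(x)$ in Eq.~\eqref{eq:dec}, with nonnegative terms, for every $g$. They form a nonempty closed convex set, whose graph in $x$ is closed. Select the element of least norm. The least norm is lower semicontinuous in $x$, so the selection has a Borel graph and is Borel.

\textbf{2.} Consider all balls $D'\subset D$ and all Borel sets $\Omega\subset D'$ that are comeager in $D'$. Choose them to minimize $\sum_i\dim U_i$, where $U_i=\operatorname{span}b_i(\Omega)$. A nonmeager Borel set is comeager in some ball. Minimality therefore implies that
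\begin{equation}\label{eq:meager}
\{x\in\Omega:a\cdot b_i(x)=0\}\quad\text{is meager for every }a\in U_i\setminus\{0\}.
\end{equation}
Discard the indices with $U_i=\{0\}$. For $x$ in a comeager subset of $\Omega$, all remaining $b_i(x)$ are nonzero. For such an $x$, define
\[
N_i(x)=\{a\in U_i:\ a\cdot b_i\ge0\text{ on }\Omega,\quad a\cdot b_i(x)=0\}.
\]
This closed convex cone contains no line and has dimension at most two. It is thus generated by at most two vectors. Apply~\eqref{eq:meager} to these generators. It follows that, for comeager many $x'\in\Omega$, every nonzero $a\in N_i(x)$ satisfies $a\cdot b_i(x')>0$, for all $i$.

The resulting pairs $(x,x')$ with $x\neq x'$ are dense in $D'\times D'$. Call $g\in\mathcal G$ \emph{good} if $(g(y_1),g(y_2))$ is such a pair. For good $g$, every term of Eq.~\eqref{eq:dec} vanishes at both points, since the terms are nonnegative and $p_g$ vanishes there. The projection of $a_i(g)$ onto $U_i$ lies in $N_i(x)$ and is orthogonal to $b_i(x')$, so it is zero. Hence
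\[
p_g(x)=\tr(A_gB_x)\qquad\text{for all good }g\text{ and all }x\in\Omega.
\]

\textbf{3.} By Lemma~\ref{lem:fact}(b), we may assume $\tr A_g\le s$ and $\tr B_x\le c$ in this identity. Consider
\[
Z=\{(x,B):\ x\in\overline{D'},\ B\succeq0,\ \tr B\le c,\ \tr(A_gB)=p_g(x)\text{ for all good }g\}.
\]
The pairs $(A_g,p_g)$ span a finite-dimensional space, so finitely many of the equations suffice. Thus $Z$ is compact and semialgebraic. Its projection contains $\Omega$, and hence all of $D'$. There is a semialgebraic selection $x\mapsto B(x)$ from $Z$. Its square root $\beta(x)$ is semialgebraic, and therefore of class $C^{n+1}$ on a neighborhood of some closed ball $D''\subset D'$. Both facts can be found in~\cite{vdD}. In the Frobenius norm,
\[
p_g(x)=\|A_g^{1/2}\beta(x)\|^2\qquad\text{for all good }g\text{ and }x\in D''.
\]

\textbf{4.} By density, there are good maps $g_j$ for which $g_j(y_1)$ and $g_j(y_2)$ tend to the center of $D''$. Their scales $\delta_j$ tend to zero. For $|y|\le1$ and large $j$, put
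\[
H_j(y)=\delta_j^{-n}A_{g_j}^{1/2}\beta(g_j(y)),\qquad\text{so that}\qquad\|H_j(y)\|^2=P(y).
\]
The derivatives of $H_j$ of order $n+1$ are $O(\delta_j)$. So $H_j$ differs by $O(\delta_j)$ from its Taylor polynomial of degree $n$. These Taylor polynomials are bounded on the unit ball, and a subsequence converges to a matrix polynomial $H$. Then $P=\|H\|^2$ is a sum of squares, a contradiction.
\end{proof}

\subsection{Proof of the classification}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} A condition $X\succ0$ has a design with one matrix unit, since it is equivalent to $\left(\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right)\succeq0$ for some $Y$. Hermitian matrices can be written as real symmetric matrices of twice the size. Lemma~\ref{lem:three} thus settles the sphere.

On $\R^3$, Lemma~\ref{lem:list} gives $\M\subset\M_{21}$. We claim that $u\in\cR$ if and only if $u$ extends to a functional on $\Pi_4$ whose moment matrix on $\Pi_2$ is positive definite. Sufficiency follows from Theorem~\ref{thm:21} and Eq.~\eqref{eq:dual}. For necessity, the moments of compactly supported densities form a convex set with closure $\overline\cR$. This set contains the interior $\cR$, and such a density supplies the extension.

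\textbf{(b)} Take $P$ from Lemma~\ref{lem:examples}, using Lemma~\ref{lem:list} when $V=\R^3$. Each of the three classes in Lemma~\ref{lem:examples} is invariant under translations, rotations and dilations. On $\R^3$ this gives $\tilde p_g:=p_g\in\cP$. On the sphere we have $N\ge4$, and Eq.~\eqref{eq:stereo} gives $\tilde p_g:=(1+|z|^2)^{-N}p_g\in\cP$. The affine functions $\ell_g(w)=(1,w)[\tilde p_g]$ are nonnegative on $\cR^r$ and have a common Lipschitz constant $c$.

Suppose that sets $C_j$ with designs of size $s$ have Hausdorff distance less than $\varepsilon_j\to0$ from $\cR^r$. Then $\ell_g+c\varepsilon_j\ge0$ on $C_j$. For $x$ in a fixed coordinate ball $D$, choose $w_j(x)\in C_j$ within $\varepsilon_j$ of $m^r(x)\in\overline{\cR^r}$. The functions $\ell_g(w_j(x))+c\varepsilon_j$ belong to $\cD_s$ by Lemma~\ref{lem:fact}(a), and they converge boundedly to $\tilde p_g(x)$. By Lemma~\ref{lem:fact}(c), the limit is in $\cD_s$. Multiplication by a positive function of $x$ preserves $\cD_s$, so $p_g(x)$ is in $\cD_s$ as well. This contradicts Theorem~\ref{thm:obstruction}.
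\end{proof}

\section{Realizability of neural entropy closures}\label{sec:closure}
In this section $V=\Sph$. A \emph{surrogate} is a convex function $\hat h:\R^{\tN-1}\to\R\cup\{\infty\}$ that is finite and differentiable on $\cR^r$. It defines the entropy $h_\theta(u)=u_0\hat h(u^r)+u_0\ln u_0$ and the Maxwell--Boltzmann ansatz
\begin{equation}\label{eq:ansatz}
f_u=\exp(\nabla h_\theta(u)\cdot m)=u_0\exp\big(1+\hat h(u^r)+\nabla\hat h(u^r)\cdot(m^r-u^r)\big).
\end{equation}
The closed system is
\begin{equation}\label{eq:system}
\partial_tu+\nabla_x\cdot\inner{v\,mf_u}=\inner{mQ(f_u)}.
\end{equation}
On a Cartesian grid with $\lambda=\Delta t/\Delta x$, the kinetic upwind scheme updates a cell value $u$ with neighbors $u^{\pm i}$ by
\begin{equation}\label{eq:scheme}
u^{\rm new}=u-\lambda\sum_{i=1}^3\inner{m\big(|v_i|f_u-v_i^+f_{u^{-i}}-v_i^-f_{u^{+i}}\big)}+\Delta t\inner{mQ(f_u)},
\end{equation}
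where $v_i^\pm=\max(\pm v_i,0)$. We say that the closure \emph{preserves realizability} if there is $\lambda>0$ such that, for $Q=0$, all inputs in $\cR$ give $u^{\rm new}\in\cR$. The exact $M_N$ closure has this property. For a surrogate it does not follow from $f_u>0$, because $\inner{mf_u}$ differs from $u$ in general.

\subsection{Orders four and higher}
\begin{theorem}\label{thm:no}
Let $\hat h$ be a surrogate. If its closure preserves realizability, or if $\hat h-h(1,\cdot)$ is bounded on $\cR^r$, then the interior of $\dom\hat h$ equals $\cR^r$. Consequently, neither property holds if $\hat h$ is finite everywhere, or if $N\ge4$ and $\hat h$ is convex by design.
\end{theorem}
\begin{proof}
The interior of $\dom\hat h$ is convex and contains $\cR^r$. If it is larger, it contains a point $\bar w\in\partial\cR^r$. Take $w_j\in\cR^r$ with $w_j\to\bar w$, and put $u_j=(1,w_j)$. Both $\hat h(w_j)$ and $\nabla\hat h(w_j)$ are bounded, so $f_{u_j}\ge c>0$. Choose $p\in\cP\setminus\{0\}$ with $(1,\bar w)[p]=0$.

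Suppose that the closure preserves realizability. The ansatz is homogeneous of degree one in $u$, so we may scale the neighbors in Eq.~\eqref{eq:scheme} towards zero. Since $\sum_i|v_i|\ge1$, this yields
\[
u_j[p]\ge\lambda\inner{pf_{u_j}}\ge\lambda c\inner p>0,
\]
which contradicts $u_j[p]\to0$.

Suppose instead that the approximation error is bounded. Then $h(u_j)$ is bounded, so the minimal entropy densities are uniformly integrable. A weak $L^1$ limit realizes $(1,\bar w)$, which is impossible since $\cR$ is open.

The final statement follows from boundedness of $\cR^r$ and Theorem~\ref{thm:main}(b).
\end{proof}

The proof also applies when $f_u$ is rescaled to have mass $u_0$, as it is in~\cite{SXFH}.

\subsection{Orders up to three}
Below the threshold, one explicit term restores realizability for every smooth convex network, regardless of its training.

\begin{theorem}\label{thm:yes}
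Let $N\le3$, let $\cN\in C^2(\R^{\tN-1})$ be convex, and let $0<\gamma\le1/42$. With $M$ from Lemma~\ref{lem:three}, set
\[
\hat h(w)=\cN(w)-\gamma\ln\det M(1,w)\quad\text{on }\cR^r,
\]
and $\hat h=\infty$ elsewhere. There is a constant $c_*$, depending only on $m$, $\cN$ and $\gamma$, for which the following statements hold.
\begin{enumerate}
\item[(a)] System~\eqref{eq:system} is symmetrizable hyperbolic on all of $\cR$, with wave speeds at most $c_*$ in modulus. Its smooth solutions dissipate the strictly convex entropy $h_\theta$.
\item[(b)] Scheme~\eqref{eq:scheme} preserves $\cR$ whenever $c_*(\sqrt3\,\lambda+\bar{\mathcal B}\Delta t)<1$.
\item[(c)] The stationary solutions have exactly the same ansatz densities as those of the $M_N$ system.
\end{enumerate}
If $\cN$ is convex by design, then so is $\hat h$.
\end{theorem}
\begin{proof}
By homogeneity we may take $u_0=1$ in the estimates. Write $M=M(u)$ and $\Lambda(v)=\tr(M^{-1}\Psi(v))$. The constants $c$ below do not depend on $u$.

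\textbf{1.} We first show that
\begin{equation}\label{eq:key}
\inner{(1+\Lambda)^2f_u}\le c.
\end{equation}
Let $\kappa\le1$ be the least eigenvalue of $M$, with unit eigenvector $\xi$, and put $\psi=\xi^*\Psi\xi$. Then $\Lambda\ge\psi/\kappa$. The function $\cN$ and its derivatives up to second order are bounded on $\cR^r$. Since $M$ has size at most six, Eq.~\eqref{eq:ansatz} gives
\[
f_u\le c(\det M)^{-\gamma}e^{-\gamma\Lambda}\le c\kappa^{-6\gamma}e^{-\gamma\Lambda}.
\]
Using $(1+\Lambda)^2e^{-\gamma\Lambda}\le c\Lambda^{-1/7}$, we obtain
\[
(1+\Lambda)^2f_u\le c\kappa^{1/7-6\gamma}\psi^{-1/7}\le c\psi^{-1/7}.
\]
Because $\inner\Psi\succ0$, the maximum of $\psi$ is bounded below uniformly in $\xi$. On each great circle through a maximum point, $\psi$ is the modulus of a polynomial of degree at most six in $e^{\mathrm i\vartheta}$. Normalize its linear factors to have maximal modulus one on the circle. The remaining constant is at least $\max\psi$ in modulus. The power $-6/7$ of the modulus of each factor has uniformly bounded integral. H\"older's inequality and integration over the circles give $\inner{\psi^{-1/7}}\le c$. This proves Eq.~\eqref{eq:key}.

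\textbf{2.} The linear map $M$ is injective, since $\overline\cR=\{M\succeq0\}$ contains no line. Hence $\hat h''\succ0$. For a variation $\dot u$ at $u_0=1$, let $\dot w$ be the induced variation of $u^r$. Then
\[
h_\theta''[\dot u,\dot u]=\dot u_0^2+\hat h''[\dot w,\dot w],
\]
so $h_\theta''\succ0$. In the variable $\alpha=\nabla h_\theta(u)$, the system takes the symmetric form
\[
(h_\theta'')^{-1}\partial_t\alpha+\sum_i\inner{v_i\,mm^Tf_u}\partial_{x_i}\alpha=\inner{mQ(f_u)}.
\]
Multiplying Eq.~\eqref{eq:system} by $\alpha$ gives
\[
\partial_th_\theta+\nabla_x\cdot\inner{v(f_u\ln f_u-f_u)}=\inner{\ln f_u\,Q(f_u)}\le0.
\]
The wave speeds in a unit direction $\nu$ are values of $\inner{(v\cdot\nu)f_u(\dot\alpha\cdot m)^2}/h_\theta''[\dot u,\dot u]$, where $\dot\alpha=h_\theta''\dot u$. Differentiating Eq.~\eqref{eq:ansatz} yields $\dot\alpha\cdot m=\dot u_0+\hat h''[\dot w,m^r-u^r]$. Moreover,
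\[
\hat h''[m^r-u^r,m^r-u^r]\le c+\gamma\|M^{-1/2}\Psi M^{-1/2}-I\|^2\le c(1+\Lambda)^2.
\]
The Cauchy--Schwarz inequality gives $(\dot\alpha\cdot m)^2\le c(1+\Lambda)^2h_\theta''[\dot u,\dot u]$. Together with Eq.~\eqref{eq:key}, this proves (a).

\textbf{3.} We have $\Psi(v)\preceq\Lambda(v)M$. By Lemma~\ref{lem:three}, $\Lambda(v)u-m(v)\in\overline\cR$, so $p(v)\le\Lambda(v)u[p]$ for all $p\in\cP$. Equation~\eqref{eq:key} and homogeneity now give $\inner{pf_u}\le c_*u[p]$ on all of $\cR$. Dropping the nonnegative inflow and gain terms in Eq.~\eqref{eq:scheme}, we find
\[
u^{\rm new}[p]\ge\big(1-c_*(\sqrt3\,\lambda+\bar{\mathcal B}\Delta t)\big)u[p]>0\qquad\text{for all }p\in\cP\setminus\{0\}.
\]
By Eq.~\eqref{eq:dual}, this proves (b).

\textbf{4.} The strictly convex function $\hat h$ tends to infinity at the boundary of the bounded set $\cR^r$. Its gradient is therefore a bijection onto $\R^{\tN-1}$. Varying $u_0$ shows that $\nabla h_\theta:\cR\to\R^{\tN}$ is a bijection, as is $\nabla h$. For both closures, the stationary equation is $\nabla_x\cdot\inner{v\,me^{\alpha\cdot m}}=\inner{mQ(e^{\alpha\cdot m})}$ with unrestricted $\alpha$. This proves (c).

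The last assertion holds because $-\ln\det$ is convex by design and the class is closed under sums.
\end{proof}

\section{Summary and Conclusion}
For the two standard three-dimensional hierarchies, matrix inequalities and convex scalar neurons describe the realizable set exactly when there are at most $21$ moments. The positive cases are the orders $N=1,2,3$ on the sphere and the systems with $5$, $10$, $14$ and $21$ moments on $\R^3$. For the last of these, Eq.~\eqref{eq:21} gives the boundary explicitly. In all other cases, no choice of weights, activations or finite model size gives the correct set. On the sphere, a convex-by-design entropy surrogate can accordingly preserve the full realizable set if and only if $N\le3$.

The results have the following limits. The error floor in Theorem~\ref{thm:main}(b) comes from compactness, and we do not determine its decay with the model size. Descriptions by general polynomial inequalities are not excluded, and neither are closures that preserve a smaller or larger set than $\cR$. In Theorem~\ref{thm:yes}, the speed bound may exceed the particle speed, and no accuracy is claimed for time-dependent solutions near the boundary. Finally, our classification does not cover the reduced bases on the unit disc that are used in two-dimensional geometry.

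\end{document}
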